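\documentclass{epl2}

\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\pf{\noindent{\it Proof.} }
\def\eop{\hfill$\Box$\medskip}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\ZZ{\mathbb{Z}}
\def\Var{\mathrm{Var}}
\def\one{\mathbf{1}}

\title{First Order Ignition in Metric Neural Networks with Logarithmic Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\shorttitle{First Order Ignition in Metric Neural Networks}
\institute{}

\abstract{In quorum percolation a neuron fires once $m$ of its inputs
have fired. On a random graph the firing fraction can jump, but in a
network embedded in space firing droplets can round the jump off. We
prove that it survives, in every dimension $d$, for sufficiently spread
out connection kernels with a summable tail of order
$|x|^{-d}(\log|x|)^{-1-a}$, $0<a<1$. Let $m\ge2$, and let the in--degree
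have finite mean and fall below $m$ with probability strictly between
$0$ and $1$. Whenever the random graph equation of state is
non--monotonic, the infinite metric network has a true discontinuity,
as a function of either the stimulus or the fraction of working
synapses. The same kernels give a jump in the hysteresis curve of the
Gaussian random field Ising model below the mean field critical
disorder. Both results follow from a self--averaging theorem, and a
one--dimensional example shows that this theorem fails for every $a>1$.}

\begin{document}

\maketitle

Systems of many threshold units often answer a gradual change of their
environment with a sudden collective event. Neural cultures burst,
magnets reverse in one large avalanche, and opinions tip. For cultures,
Cohen {\it et al.} \cite{Cohen} described this by {\it quorum
percolation} (QP). Their equation for the firing fraction $\Phi$ has a
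van der Waals loop when the quorum $m$ lies below a critical value
$m_c$. The resulting jump of $\Phi$ is the size of the giant
$m$--connected component, and its disappearance at $m_c$ is used to
measure the connectivity of the culture.

That equation belongs to a random graph, where it was proved by Amini
\cite{Amini}. A culture, however, is a metric network. Tlusty and
Eckmann \cite{TE} argued that a large enough metric network is ignited
by rare nuclei, so that the random graph picture is a finite size
effect. It is then unclear whether the infinite network has any jump at
a positive stimulus. Nuclei may grow into large droplets and stop. A
patchwork of firing and silent regions can have any density, and so can
carry $\Phi$ continuously across the loop. In one dimension with a
finite range the response is indeed continuous, however long the range
is, since runs of neurons that never fire cut the line into finite
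pieces (compare \cite{Sabhapandit}).

In this work we show that a vanishing fraction of long connections
forbids such a patchwork. If the kernel has a tail of order
$|x|^{-d}(\log|x|)^{-1-a}$ with $a<1$, and is sufficiently spread out,
the density is self--averaging at {\it every} stimulus away from $0$
and $1$, including those inside the transition. This forces a true jump
at a fixed, normalizable kernel. We also show that the exponent $1$ in
the self--averaging theorem cannot be raised.

The same question arises for the driven zero temperature random field
Ising model (RFIM) \cite{Sethna}. Its magnetization jump is known in
mean field theory and on trees \cite{Sethna,Dhar}. As far as we know, it
had not been proved for Gaussian fields and any summable translation
invariant couplings on $\ZZ^d$. In classical bootstrap percolation on
$\ZZ^d$ the transition sits at density $0$ or $1$ \cite{Schonmann}. A
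jump at a nontrivial density has been proved for specially designed
anisotropic rules \cite{Toninelli}, and multiple phases for one--sided
chains with a lacunary memory \cite{BK}. The results on geometric graphs
in \cite{FRS} let the degree grow with the system. For spatial networks
of bounded mean degree, first order transitions have been studied by
simulation and approximate theory \cite{Gao,Zhang}.

Our strategy is that of Biskup, Chayes and Crawford \cite{BC,BCC} for
equilibrium spin systems: if the local field hardly fluctuates, the
order parameter stays near the mean field curve and has to jump. Their
fluctuation estimate comes from reflection positivity, which is not
available for a driven system. We replace it by a stability bound on
avalanches, combined with Talagrand's inequality \cite{Talagrand}. That
long range couplings limit the local susceptibility is familiar from
marginal stability in glasses \cite{MW} and from long range percolation
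\cite{Hutchcroft}.

\section{Model}
We place $n\ge1$ neurons at each point of $\ZZ^d$. They form the group
$V=\ZZ^d\times\ZZ_n$, and $|x|$ is the maximum norm of the $\ZZ^d$
coordinate. The kernel $J$ is a probability distribution on $V$. Each
neuron $x$ draws an in--degree $k$ with probability $p_k$, and then $k$
independent inputs $y$ with probabilities $J(y-x)$. Repeated inputs
count with multiplicity. Each synapse works with probability $s$, and
each neuron is excited externally with probability $f$. All these
choices are independent. A neuron fires if it is excited or if at least
$m$ of its working inputs have fired. We write $\Phi(f,s)$ for the
probability that a given neuron eventually fires. The rule of
\cite{Cohen} is the case $s=1$.

The kernel has a {\it logarithmic tail} from the distance $R\ge n$ on:
\begin{equation}\label{tail}
\frac{1}{\Lambda\,|x|^{d}(\log|x|)^{1+a}}\le nJ(x)\le\frac{\Lambda}{|x|^{d}}
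\qquad\text{for }|x|\ge R .
\end{equation}
Here $a>0$ and $\Lambda\ge1$ are fixed. A probability distribution on
$V$ is {\it spread out} if all its weights are at most $R^{-1/3}$. For
large $R$ the following kernels are spread out and satisfy (\ref{tail}),
with $\Lambda$ independent of $R$:
\begin{itemize}
\item a fixed spatial profile of order $|x|^{-d}(\log|x|)^{-1-a}$ at
infinity, shared equally among $n=R$ neurons per point;
\item the dilated profile
$J(x)\propto(2+|x|/L)^{-d}[\log(2+|x|/L)]^{-1-a}$, with $n=1$ and
$R=L^2$;
\item the uniform kernel on $|x|<R$, with $n=1$, after a fraction of
order $(\log R)^{-a}$ of the connections is moved into such a tail.
\end{itemize}

On the random graph, with $s=1$, the firing fraction solves
$\Phi=f+(1-f)\Psi(\Phi)$, or equivalently $f=F(\Phi)$, where
\[
\Psi(u)=\sum_{k\ge m}p_k\sum_{l=m}^{k}\binom{k}{l}u^l(1-u)^{k-l},
\qquad F(u)=\frac{u-\Psi(u)}{1-\Psi(u)} .
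\]
The regime $m<m_c$ is the one in which $F$ is not monotonic.

\begin{theorem}\label{thm:qp}
Fix $d\ge1$, $0<a<1$, $\Lambda\ge1$, $m\ge2$, and a distribution $p_k$
with finite mean and $0<\sum_{k<m}p_k<1$. Let $J$ be any spread out
kernel that satisfies {\rm(\ref{tail})}.

{\rm(i)} If $F$ is not monotonic on $[0,1]$, there is an interval
$[u_1,u_2]$, $0<u_1<u_2<1$, on which $F>0$ and $F'<0$. For any such
interval and all sufficiently large $R$, $\Phi$ has a jump of size at
least $(u_2-u_1)/3$, either at some $f\in(0,1)$ as $f$ varies with
$s=1$, or as $s$ varies at some fixed $f\in(0,1)$. The first alternative
holds if $\Psi(u)<u$ for all $u\in(0,1]$.

{\rm(ii)} If $F$ is monotonic, then $\Phi(f,1)\to F^{-1}(f)$ uniformly
on $[0,1]$ as $R\to\infty$. In particular its largest jump tends to
zero.
\end{theorem}

The last condition in (i) says that the excited branch of the random
graph does not extend down to $f=0$. For example, it holds together with
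non--monotonicity when $p_0=p_k=1/2$, $m=3k/4$ and $k$ is large.

It is convenient to pass to a threshold model, in the manner of
\cite{Sellke,KKT}. For $C\subset V$ let
$\phi_x(C)=\sum_{y\in C}J(y-x)$. Take a continuous nondecreasing
function $G:[0,1]\to(0,1)$ and independent variables $U_x$, uniform on
$[0,1]$. Put
\begin{equation}\label{rule}
A_0=\emptyset,\qquad A_{i+1}=\{x:U_x<G(\phi_x(A_i))\},\qquad
A=\bigcup_iA_i .
\end{equation}
Call $C$ {\it closed} if $U_x<G(\phi_x(C))$ implies $x\in C$. Since the
inequality is strict and $G$ is continuous, $A$ is the smallest closed
set. We abbreviate $\phi_x(A)$ to $\phi_x$.

\begin{lemma}\label{lem:markov}
For $0<f<1$, the set of neurons that fire in QP has the law of $A$ with
$G(u)=f+(1-f)\Psi(su)$. For any $G$, conditionally on $A$, the variables
\[
W_x=\frac{U_x-G(\phi_x)}{1-G(\phi_x)},\qquad x\notin A,
\]
are independent and uniform on $[0,1]$.
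\end{lemma}

\pf In both models, the event that a fixed set $C$ suffices to fire $x$
increases with $C$, depends only on the private variables of $x$, and
has probability $G(\phi_x(C))$. Each round reveals one such event for
each neuron. By induction, given $A_1,\dots,A_i$, the private variables
of the neurons outside $A_i$ are independent, and are conditioned only
on the failure of $A_{i-1}$ to fire them. These neurons therefore join
$A_{i+1}$ independently, with the same probabilities in both models.
Moreover each such $U_x$ is conditionally uniform on
$[G(\phi_x(A_{i-1})),1]$. Martingale convergence as $i\to\infty$ gives
the second claim. \eop

Now let $G=G_t$ depend continuously on a stimulus $t\in(t_-,t_+]$, and
write $A(t)$ and $\Phi(t)=\PP(0\in A(t))$. We assume that
$G_t\in C^1[0,1]$ and that, for some $\kappa>0$ and $q\ge0$,
\begin{equation}\label{G}
\kappa\le G_t\le1-\kappa,\qquad
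\kappa[u(1-u)]^q\le G_t'(u)\le\frac1\kappa,\qquad
G_{t'}\ge G_t+\kappa(t'-t)\ \ \text{for }t'>t .
\end{equation}

\begin{theorem}\label{thm:var}
Let $0<a<1$ and $0<\beta<1-a$. Assume {\rm(\ref{tail})} and
{\rm(\ref{G})}, and that either $q=0$ or $J$ is spread out. If
$R\ge R_0(d,a,\beta,\Lambda,\kappa,q)$, then for every $t\in(t_-,t_+]$
and every spread out distribution $\eta$,
\begin{equation}\label{var}
\Var\Big(\sum_{y\in A(t)}\eta(y)\Big)\le(\log R)^{-\beta}.
\end{equation}
If $J$ is spread out, then for every such $t$ also
\begin{equation}\label{eos}
|\Phi(t)-G_t(\Phi(t))|\le(1+1/\kappa)(\log R)^{-\beta/3}.
\end{equation}
\end{theorem}

For $q=0$, the bound (\ref{var}) holds whatever the kernel does at
distances below $R$. No symmetry of $J$ is required.

In the driven RFIM all spins start at $\sigma_x=-1$. A spin turns to
$+1$ once $\sum_yJ(y-x)\sigma_y+t+\Delta\xi_x>0$, where $t$ is the
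applied field and the $\xi_x$ are independent standard Gaussians.

\begin{corollary}\label{cor:rfim}
Fix $d\ge1$, $0<a<1$, $\Lambda\ge1$ and $0<\Delta<\sqrt{2/\pi}$. For all
sufficiently large $R$ and every spread out $J$ that satisfies
{\rm(\ref{tail})}, the magnetization of the driven RFIM has a jump at a
finite field. The size of the jump is bounded below by a positive number
that depends only on $\Delta$.
\end{corollary}

The next two sections prove Theorem \ref{thm:var}. We fix
$\alpha=(a+1-\beta)/2$, so that $a<\alpha<1-\beta$. The positive
constants $c$ and $K$ may change from line to line. They, and the
meaning of ``$R$ large'', depend only on the parameters that appear in
$R_0$.

\section{Avalanches}
Suppose that one more neuron $x\notin A$ is made to fire. Its
{\it avalanche} $S_x$ is the smallest closed set containing
$A\cup\{x\}$, with $A$ removed. For $x\in A$ we put $S_x=\emptyset$. If
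$z\in S_x$ then $S_z\subset S_x$. Given $A$, the set $S_x$ is a
nonincreasing function of the variables $W$, and it does not depend on
$W_x$. Define
\[
\tau(y)=\PP(y\in S_0),\qquad
\chi(\rho)=\sum_{|y|\le\rho}\tau(y),\qquad \chi=\chi(\infty).
\]
Note that $\chi(\rho)\ge\PP(0\notin A)\ge\kappa$.

\begin{lemma}\label{lem:finite}
For almost every $t$ we have $\chi<\infty$.
\end{lemma}

\pf If $x\notin A(t)$ and $W_x<\kappa\epsilon$, then (\ref{G}) gives
$x\in A(t+\epsilon)$, and hence $S_x\subset A(t+\epsilon)$. For a finite
set $Q$, Lemma \ref{lem:markov} and inclusion--exclusion give
\[
\Phi(t+\epsilon)-\Phi(t)\ge
\kappa\epsilon\sum_{x\in Q}\PP(0\in S_x)-|Q|^2(\kappa\epsilon)^2 .
\]
Since $\PP(0\in S_x)=\tau(-x)$, it follows that $\kappa\chi\le\Phi'(t)$
wherever the monotone function $\Phi$ is differentiable. \eop

The key observation is that an avalanche starts distant avalanches
through the tail of the kernel, in numbers proportional to its own size.
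This yields a quadratic inequality between scales.

\begin{lemma}\label{lem:quad}
For $R$ large, all $t$ and all $\rho\ge R$,
\begin{equation}\label{quad}
\chi(\rho^{20})\ge(\log\rho)^{-\alpha}\,\chi(\rho)^2 .
\end{equation}
Consequently, if $\chi<\infty$, then
\begin{equation}\label{stab}
\chi(\rho)\le20(\log\rho)^{\alpha}\qquad\text{for all }\rho\ge R .
\end{equation}
\end{lemma}

\pf Let $B=\{y:|y|\le\rho\}$, $N_x=|S_x\cap(x+B)|$ and
$\mu_x=\EE[N_x\,|\,A]$, so that $\EE\mu_x=\chi(\rho)$. A ball of radius
$2\rho$ holds at most $n(5\rho)^d\le\rho^{3d}$ neurons, and in
particular $N_x\le\rho^{3d}$. Let
$D=\{z:\rho^{13}\le|z|\le\rho^{19}\}$. For $y\in B$ and $z\in D$, the
lower bound in (\ref{tail}) gives
\[
J(y-z)\ge\omega(z):=\frac{c_1}{n|z|^d(\log\rho)^{1+a}},
\qquad c_1=\frac{1}{400\cdot2^d\Lambda}.
\]
Thus $\sum_{z\in D}\omega(z)\le1$ and $\omega(z)\le\rho^{-13d}$, and the
avalanche $S_0$ raises the field at $z$ by at least $\omega(z)N_0$.

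{\it Step 1: most neurons are sensitive to this increase.} Put
$\delta=1/\log\log\rho$ and $h=\kappa(\delta/2)^q$. If $q=0$, call every
neuron regular. If $q>0$, call $z$ regular when
$2\delta\le\phi_z\le1-2\delta$. Since $\omega(z)N_0\le\delta$, in both
cases (\ref{G}) gives, for regular $z\in D$,
\begin{equation}\label{push}
G(\phi_z(A\cup S_0))\ge G(\phi_z)+h\,\omega(z)N_0 .
\end{equation}
We claim that $z$ is irregular with probability at most $\rho^{-7d}$.
Only the case $q>0$ needs proof, and then $J$ is spread out. Let
$\epsilon=(\log\rho)^{-2}$, $\tilde J=\min(J,\epsilon)$ and
$M=\sum_y\tilde J(y)$. If $\epsilon^{-3}\le R$ then $M=1$. Otherwise the
lower bound in (\ref{tail}), summed over $|y|\ge\epsilon^{-3}$, gives
$M\ge c(\log\log\rho)^{-a}$. In either case $\kappa M\ge4\delta$. Now
\[
\phi_z\ge\sum_y\tilde J(y-z)\one\{U_y<\kappa\},\qquad
1-\phi_z\ge\sum_y\tilde J(y-z)\one\{U_y\ge1-\kappa\}.
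\]
Each sum has mean $\kappa M$ and independent terms in $[0,\epsilon]$. By
the Chernoff bound it falls below $2\delta$ with probability at most
$e^{-\kappa M/8\epsilon}\le e^{-\delta(\log\rho)^2/2}\le\rho^{-7d}/2$.

{\it Step 2: secondary avalanches.} For $z\in D$ let $E_z$ be the event
that $z\notin A$, $z$ is regular and $W_z<h\omega(z)N_0$. By
(\ref{push}), $E_z$ implies $z\in S_0$, and hence $S_z\subset S_0$.

The size $N_0$ may itself depend on $W_z$. To deal with this, let
$g:[0,1]\to[0,1]$ be nonincreasing. The set $\{w:w<g(w)\}$ is an
interval starting at $0$, of some length $w_*$, and $g\le w_*$ on
$(w_*,1]$. Therefore $\int_0^1g\le2w_*$. We apply this to
$h\omega(z)N_0$ as a function of $W_z$, with $A$ and the other variables
fixed. Since $N_z$ does not depend on $W_z$, we obtain for regular $z$
\[
\EE[\one_{E_z}N_z\,|\,A]\ge\tfrac12h\omega(z)\,\EE[N_0N_z\,|\,A]
\ge\tfrac12h\omega(z)\,\mu_0\mu_z .
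\]
The last step is Harris' inequality \cite{Harris}: two bounded
nonincreasing functions of independent variables are nonnegatively
correlated. By Step 1, the irregular neurons contribute at most
$\rho^{6d}\rho^{-7d}$ to $\sum_z\omega(z)\EE[\mu_0\mu_z]$.

The sets $S_z\cap(z+B)$ for which $E_z$ occurs lie in $S_0$, within
distance $\rho^{20}$ of the origin. The size of their union is at least
the sum of their sizes minus the sizes of the pairwise intersections.
Two of them meet only if $|z-z'|\le2\rho$, and for $z\ne z'$ we have
$\PP(E_z\cap E_{z'})\le\rho^{6d}\omega(z)\omega(z')$. The expected total
overlap is thus at most
$\rho^{3d}\cdot\rho^{3d}\cdot\rho^{6d}\cdot\rho^{-13d}=\rho^{-d}$.
Altogether,
\begin{equation}\label{step2}
\chi(\rho^{20})\ge\frac h2\sum_{z\in D}\omega(z)\,\EE[\mu_0\mu_z]
-2\rho^{-d}.
\end{equation}

{\it Step 3: averaging over $A$.} Let $\ell\in[\rho^{17},\rho^{19}]$ be
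a power of two, and let $Q$ be the set of $n\ell^d$ neurons in a cube of
side $\ell$. Translation invariance and the Cauchy--Schwarz inequality
give
\[
\sum_{|z|\le\ell}\EE[\mu_0\mu_z]\ge
\frac1{|Q|}\,\EE\Big[\Big(\sum_{x\in Q}\mu_x\Big)^2\Big]
\ge n\ell^d\chi(\rho)^2 .
\]
The terms with $|z|<\rho^{13}$ add up to at most
$n3^d\rho^{16d}\chi(\rho)$, which is less than half of the right hand
side. There are at least $\log\rho$ values of $\ell$, and the sum of
$\ell^{-d}$ over those with $\ell\ge|z|$ is at most $2|z|^{-d}$. Hence
\[
\sum_{z\in D}\frac{\EE[\mu_0\mu_z]}{n|z|^d}\ge
\frac{\log\rho}{4}\,\chi(\rho)^2 .
\]
By (\ref{step2}),
$\chi(\rho^{20})\ge\frac18c_1h(\log\rho)^{-a}\chi(\rho)^2-2\rho^{-d}$.
As $h=\kappa(2\log\log\rho)^{-q}$, $\chi(\rho)\ge\kappa$ and $\alpha>a$,
this proves (\ref{quad}).

Finally, let $b(\rho)=\chi(\rho)/[20(\log\rho)^\alpha]$. By
(\ref{quad}), $b(\rho^{20})\ge b(\rho)^2$. If $b(\rho)>1$ for some
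$\rho\ge R$, then $b$ is unbounded, and so $\chi=\infty$. \eop

The bound (\ref{stab}) does not involve the value of $\chi$. It
therefore holds uniformly, however close $t$ is to a transition. We also
need to know that $\tau$ is not concentrated on a few distant neurons.
The proof uses the idea of Imry and Ma \cite{IM} that a weak enough
field is hidden by the disorder.

\begin{lemma}\label{lem:decay}
If $\chi<\infty$ and $R$ is large, then $\tau(x)\le|x|^{-1/7}$ for all
$|x|\ge R^2$.
\end{lemma}

\pf Put $r=|x|$, $v=r^{1/6}$ and $Z=\sum_{y\in S_0}(1+|y|/r)^{-d}$.
Summing (\ref{stab}) over dyadic shells gives $\EE Z\le K\log r$, so
that $\PP(Z>v)\le Kr^{-1/6}\log r$.

Suppose that $Z\le v$ and $x\in S_0$. The ball $Q=\{z:|z-x|\le r/2\}$
contains at most $3^dv$ points of $S_0$. Hence, with
$\ell=r/(2\cdot3^dv)\ge R$, there is $r_0\in[0,r/2-\ell]$ such that no
point of $S_0$ has its distance from $x$ in $(r_0,r_0+\ell)$. The set
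$S'=\{z\in S_0:|z-x|\le r_0\}$ contains $x$ but not $0$.

Let $z\in S'$ and $y\in S_0\setminus S'$. Then $|y-z|\ge\ell$, and
$|y-z|\ge|y|/2$ if $|y|>3r$. In all cases
$|y-z|\ge\ell(1+|y|/r)/4$. The upper bound in (\ref{tail}) now gives
\begin{equation}\label{far}
\phi_z(S_0\setminus S')\le\frac{4^d\Lambda v}{n\ell^d}=:\kappa\epsilon .
\end{equation}
The number $\epsilon$ is not random, and
$\epsilon\le Kv^{d+1}/(nr^d)<\kappa/2$.

Let $A^+\supset A$ be the outcome of (\ref{rule}) when $U_z$ is replaced
by $U_z-\epsilon$ for all $z\in Q$. We claim that $S'\subset A^+$, by
induction on the round of the avalanche in which $z\in S'$ fires. All
neurons that fired earlier lie in $A^+\cup(S_0\setminus S')$. So
(\ref{far}) and $G'\le1/\kappa$ give $U_z<G(\phi_z(A^+))+\epsilon$, that
is, $z\in A^+$. In particular $x\in A^+\setminus A$, and we have shown
that
\[
\PP(x\in S_0,\ Z\le v)\le\PP(x\in A^+)-\PP(x\in A).
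\]

The outcome of (\ref{rule}) does not change if each threshold is clipped
to $[\kappa/2,1-\kappa/2]$. The clipped versions of $U_z$ and
$U_z-\epsilon$ have the same density inside this interval. Their two
atoms are $\kappa/2$ and $\kappa/2\pm\epsilon$ respectively. The
relative entropy of the second law with respect to the first is
therefore at most their $\chi^2$ divergence, $4\epsilon^2/\kappa$. By
Pinsker's inequality,
\[
\PP(x\in A^+)-\PP(x\in A)\le K\epsilon\sqrt{|Q|}
\le Kv^{d+1}r^{-d/2}\le Kr^{-1/6}.
\]
Thus $\tau(x)\le Kr^{-1/6}\log r\le r^{-1/7}$. \eop

\section{Fluctuations}
A patchwork at the scale $\rho$ needs a susceptibility of order
$\log\rho$, which is more than (\ref{stab}) allows. The precise tool is
Talagrand's inequality \cite[Theorem 1.5]{Talagrand}. If $Y$ is a real
function of finitely many fair independent bits, and $D_i$ is the change
of $Y$ when bit $i$ is flipped, then
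\begin{equation}\label{tal}
\Var\,Y\le K_0\sum_i\frac{\|D_i\|_2^2}{\log(e\|D_i\|_2/\|D_i\|_1)},
\end{equation}
where $K_0$ is universal. We carry it over to the variables $U_x$ by
binary expansion, as in \cite{BKKKL}. Let $T(u)=u/\log(e/u)$, with
$T(0)=0$. This function is increasing and convex on $[0,1]$, and
$T(\min(1,\lambda u))/T(u)$ is bounded for each fixed $\lambda$.

\begin{lemma}\label{lem:tal}
Let $Y\in[0,1]$ be a measurable function of $(U_x)_{x\in V}$,
nonincreasing in each variable, and let
$I_x=\EE[Y|_{U_x=0}-Y|_{U_x=1}]$. Then $\Var\,Y\le K\sum_xT(I_x)$.
\end{lemma}

\pf Take the binary digits of all the $U_x$ as bits, and write
$u=\|D_i\|_1$. Since $|D_i|\le1$, we have $\|D_i\|_2^2\le u$. The $i$th
term of (\ref{tal}) is at most $u^{3/2}$ if $\|D_i\|_2^2\le u^{3/2}$,
and at most $4T(u)$ otherwise. Thus $\Var\,Y\le K\sum_iT(\|D_i\|_1)$.
This bound extends to countably many bits, because conditioning on
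finitely many of them does not increase $\|D_i\|_1$. Flipping digit
$j\ge1$ moves $U_x$ by $2^{-j}$. By monotonicity, this digit has
$\|D_i\|_1\le2^{1-j}I_x$. Finally $\sum_jT(2^{1-j}I_x)\le2T(I_x)$. \eop

\noindent{\it Proof of Theorem \ref{thm:var}.} Suppose first that
$\chi<\infty$, and take $Y=\sum_{y\in A}\eta(y)$. The event
$U_x\ge1-\kappa$ is independent of $Y|_{U_x=0}-Y|_{U_x=1}$. On this
event, setting $U_x=1$ leaves $A$ unchanged, while setting $U_x=0$
produces $A\cup S_x$. Hence
\[
\kappa I_x\le\sum_y\eta(y)\tau(y-x)=i_1(x)+i_2(x),
\]
where $i_1$ collects the terms with $|y-x|\le R^2$ and $i_2$ the rest.
It follows that $T(I_x)\le K[T(i_1(x))+T(i_2(x))]$.

By (\ref{stab}), $i_1(x)\le R^{-1/3}\chi(R^2)\le R^{-1/4}$. Also
$\sum_xi_1(x)=\chi(R^2)$. Therefore
\[
\sum_xT(i_1(x))\le\frac{4\chi(R^2)}{\log R}\le K(\log R)^{\alpha-1}.
\]
For the distant part we use Jensen's inequality, then Lemma
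\ref{lem:decay}, and then (\ref{stab}):
\[
\sum_xT(i_2(x))\le\sum_{|y|>R^2}T(\tau(y))
\le7\sum_{j\ge1}\frac{\chi(R^{2^{j+1}})}{2^j\log R}
\le K(\log R)^{\alpha-1}.
\]
The series converges because $\alpha<1$. As $\alpha-1<-\beta$, Lemma
\ref{lem:tal} gives (\ref{var}) for $R$ large.

By Lemma \ref{lem:finite}, any $t\in(t_-,t_+]$ is the limit of an
increasing sequence $t_j$ at which $\chi<\infty$. The union of the sets
$A(t_j)$ is closed for $G_t$, again by continuity and the strict
inequality in (\ref{rule}). So $A(t_j)$ increases to $A(t)$, and
(\ref{var}) passes to the limit.

If $J$ is spread out we may take $\eta=J$. Then $Y=\phi_0$, which has
mean $\Phi$. Since $0\in A$ exactly when $U_0<G(\phi_0)$, for every
$\zeta>0$ we have
\[
|\Phi-G(\Phi)|\le\PP(|\phi_0-\Phi|>\zeta)+\zeta/\kappa
\le\zeta^{-2}(\log R)^{-\beta}+\zeta/\kappa .
\]
The choice $\zeta=(\log R)^{-\beta/3}$ gives (\ref{eos}). \eop

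\section{Comparison of Metric and Random Networks}
Equation (\ref{eos}) says that the metric network obeys the random graph
equation of state up to a small error, uniformly in the stimulus. An
increasing function cannot follow the reversed segment of that curve,
and so it has to jump.

\medskip
\noindent{\it Proof of Theorem \ref{thm:qp}.} We have
$1-\Psi\ge\sum_{k<m}p_k>0$ and
\[
\Psi'(u)=\sum_{k\ge m}p_k\,k\binom{k-1}{m-1}u^{m-1}(1-u)^{k-m}.
\]
This derivative is continuous, is at most the mean degree, and is at
least $p_k[u(1-u)]^k$ for each $k\ge m$. Let $f_0\in(0,1/2)$ and
$s_0>0$. The family $G(u)=f+(1-f)\Psi(su)$, with
$t=f\in(f_0/2,1-f_0]$, then satisfies (\ref{G}) uniformly in
$s\in[s_0,1]$. So (\ref{eos}) holds on this range. For $s=1$ we have
$u-G(u)=(F(u)-f)(1-\Psi(u))$, and hence
\begin{equation}\label{curve}
|F(\Phi(f,1))-f|\le\epsilon_R\qquad\text{for }f_0\le f\le1-f_0,
\end{equation}
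where $\epsilon_R\to0$ uniformly over the admissible kernels.

(ii) The function $F$ is analytic on $(0,1)$, with $F(0)=0$ and
$F(1)=1$. If it is monotonic, it is therefore a homeomorphism of
$[0,1]$. Then (\ref{curve}) gives uniform convergence on $[f_0,1-f_0]$.
Since $f_0$ is arbitrary and $\Phi$ is monotone, the convergence is
uniform on $[0,1]$.

(i) Since $m\ge2$ we have $F'(0)=1$. So $F$ is positive at
$\inf\{u:F'(u)<0\}$, and an interval $[u_1,u_2]$ as in the statement
exists near that point. Given any such interval, choose $f_0>0$ so that
$2f_0$ is smaller than $u_1$, $1-u_2$ and $\min_{[u_1,u_2]}F$. If
$\Psi(u)<u$ on $(0,1]$, require also that $2f_0<\min_{[u_1,1]}F$. Choose
$s_0>0$ with $\Psi(s_0)\le f_0$.

Suppose that $\Phi(f_0,1)<u_1$. When $\Psi(u)<u$ on $(0,1]$, this is
forced by (\ref{curve}) for $R$ large. We also have
$\Phi(1-f_0,1)\ge1-f_0>u_2$. If $\Phi(\cdot,1)$ takes values $u<u'$ in
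$[u_1,u_2]$, it takes them at points $f<f'$ of $[f_0,1-f_0]$, and
(\ref{curve}) gives $F(u)-F(u')\le2\epsilon_R$. Since $F'<0$ on
$[u_1,u_2]$, the values taken in this interval form a set of diameter
$o(1)$. For $R$ large, $\Phi(\cdot,1)$ therefore omits a subinterval of
length $(u_2-u_1)/3$, and being monotone it jumps over it.

Suppose instead that $\Phi(f_0,1)\ge u_1$. For $f=f_0$, $s\le1$ and
$u\in[u_1,u_2]$ we have
\[
u-G(u)\ge(F(u)-f_0)(1-\Psi(u))\ge f_0\sum_{k<m}p_k .
\]
By (\ref{eos}), $\Phi(f_0,s)\notin[u_1,u_2]$ for all $s\in[s_0,1]$ once
$R$ is large. But $\Phi(f_0,s_0)\le f_0+\Psi(s_0)<u_1$. So the monotone
function $\Phi(f_0,\cdot)$ jumps over the whole of $[u_1,u_2]$. \eop

\noindent{\it Proof of Corollary \ref{cor:rfim}.} Let $\mathcal N$ be
the standard normal distribution function. With $U_x=\mathcal N(-\xi_x)$,
the up spins form the set $A$ for
$G_t(u)=\mathcal N((2u-1+t)/\Delta)$, and the magnetization is
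$2\Phi-1$. On bounded intervals of $t$, (\ref{G}) holds with $q=0$. There
(\ref{eos}) gives $|\tilde F(\Phi(t))-t|\to0$ uniformly, where
$\tilde F(u)=\Delta\mathcal N^{-1}(u)-2u+1$. Since
$\tilde F'(1/2)=\Delta\sqrt{2\pi}-2<0$, we have $\tilde F'<0$ on an
interval $[u_1,u_2]$ around $1/2$. Choose $t_0$ with $G_{-t_0}(1)<u_1$
and $G_{t_0}(0)>u_2$, so that $\Phi(-t_0)<u_1$ and $\Phi(t_0)>u_2$. The
first case of the preceding proof now applies on $[-t_0,t_0]$. \eop

\section{Comparison of Slow and Fast Tails}
The condition $a<1$ came from balancing the weight $(\log\rho)^{-a}$ of
the long connections against the logarithm in Talagrand's inequality.
The following chain shows that this balance is a real one.

Take $d=1$, call the $n$ neurons at a point a layer, and let
$R=\lceil\exp(n/\log n)\rceil$. Put $nJ(x)=|x|^{-1}(\log|x|)^{-1-a}$ for
$|x|\ge R$. This tail has a total weight $w$ of order $(\log n/n)^a$.
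Spread the remaining weight $1-w$ uniformly over the layer $-1$. Let
\[
G_t(u)=\frac1{1+e^{-8(u-1/2)-t}} .
\]
For large $n$, (\ref{tail}) holds with $\Lambda=1$, and (\ref{G}) holds
on $(-1,1]$ with $q=0$. The fixed points of $G_0$ are $u_-$, $1/2$ and
$u_+=1-u_->0.9$. Let $Y$ be the firing fraction in $R$ consecutive
layers.

\begin{theorem}\label{thm:sharp}
In this chain, if $0<a<1$, then $\Phi(t)$ has a jump larger than $0.4$
for all large $n$. If $a>1$, the largest jump of $\Phi(t)$ tends to zero
as $n\to\infty$, and at $t=0$ we have $\Var\,Y\to(u_+-u_-)^2/4$. In
particular, for no $a>1$ does the variance in {\rm(\ref{var})} tend to
zero under the remaining hypotheses of Theorem \ref{thm:var}.
\end{theorem}

\pf Let $A^0$ and $\Phi^0$ refer to the chain without a tail, whose
kernel is uniform on the layer $-1$. For any firing set the fields in
the two chains differ by at most $w$. Therefore
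\begin{equation}\label{sandwich}
A^0(t-8w)\subset A(t)\subset A^0(t+8w).
\end{equation}
Write $X_j$ for the firing fraction of layer $j$. In $A^0$ these
fractions form a stationary Markov chain, in which $nX_{j+1}$ is
binomial with parameters $n$ and $G_t(X_j)$. This is a parallel dynamics
of Little's type, which is reversible \cite{Peretto}. Explicitly,
\begin{equation}\label{pair}
\PP(X_0=u,\,X_1=v)\propto\binom n{nu}\binom n{nv}
e^{n[8uv+(t-4)(u+v)]},
\end{equation}
because this expression is symmetric and has the correct conditional
law, and the stationary law is unique. Differentiating gives
$0\le d\Phi^0/dt=n\,\mathrm{Cov}(X_0,X_0+X_1)\le n$.

By Stirling's formula, and up to polynomial factors, (\ref{pair}) is
proportional to $\exp\{n[g_t(u)+g_t(v)-4(u-v)^2]\}$, where
\[
g_t(u)=-u\log u-(1-u)\log(1-u)+4(u-\tfrac12)^2+tu .
\]
The maximizers of $g_0$ are $u_-$ and $u_+$. For $t>0$ every maximizer
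of $g_t$ is at least $u_+$, and for $t<0$ every maximizer is at most
$u_-$.

Let $a>1$, so that $nw\to0$. By (\ref{sandwich}),
$|\Phi-\Phi^0|\le8nw$, and so every jump of $\Phi$ is at most $16nw$.
Fix a small $\zeta>0$. In $A^0(0)$, two consecutive fractions are within
$\zeta$ of the same point $u_\pm$, except with probability exponentially
small in $n$. Since $R=e^{o(n)}$, with probability tending to one this
holds for all $R$ layers at once. By symmetry, $Y$ converges in law to
the uniform distribution on $\{u_-,u_+\}$. The same is true in $A(0)$,
which differs from $A^0(0)$ at a given neuron with probability at most
$16nw$.

Let $a<1$, and consider $A(t)$ itself. Fix a small $\zeta>0$. Choose
$\theta\in(0,1)$ such that $|G_0(u)-u|\ge2\theta$ whenever $u$ is at
distance at least $\zeta$ from all three fixed points. With probability
tending to one, in each of $R^2$ consecutive layers the empirical
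distribution function of the $U_x$ is within $\theta/2$ of the uniform
one. Indeed, each layer fails with exponentially small probability. On
this event, for $|t|\le\theta$ and $n$ large,
\[
|X_{j+1}-G_0(X_j)|\le\theta/2+|t|/4+2w\le\theta .
\]

The map $G_0$ is increasing. Once such a sequence leaves the
$\zeta$--neighborhood of $1/2$, it therefore moves by at least $\theta$
per step towards the $\zeta$--neighborhood of $u_-$ or of $u_+$, enters
it, and stays there. Cut the layers into $R$ blocks of length $R$. All
but at most two blocks have their average within $\zeta$ of a fixed
point. By translation invariance, so does $Y$, with probability tending
to one uniformly in $|t|\le\theta$.

Theorem \ref{thm:var} now shows that, for large $n$, $\Phi(t)$ is within
$2\zeta$ of a fixed point for every $|t|\le\theta$. On the other hand,
(\ref{sandwich}) gives $\Phi(\theta)\ge\Phi^0(\theta/2)\ge u_+-o(1)$,
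and likewise $\Phi(-\theta)\le u_-+o(1)$. So $\Phi$ has a jump of size
at least $u_+-\frac12-4\zeta$, which exceeds $0.4$ for small $\zeta$.
\eop

\section{Discussion}
A first order ignition can thus occur in an infinite Euclidean network
with a fixed, normalizable connection kernel. For spread out kernels
with a logarithmic tail and $a<1$, the criterion for a macroscopic jump
is the loop of the random graph equation, which is the criterion that
defines $m_c$ in \cite{Cohen}. The proof does not identify the nuclei
that trigger the transition. It uses only that a network with a large
local susceptibility is destabilized by its own long connections, while
a patchwork of phases requires a large local susceptibility.

The results have several limits. We do not locate the jump inside the
loop, and the values of $R$ that the proof requires are far beyond those
of a real culture. When the excited branch reaches $f=0$, we obtain a
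jump in one of the two control parameters, but not necessarily in $f$.
The chain of Theorem \ref{thm:sharp} has a logistic response and a
kernel that is not spread out. It shows that the exponent in Theorem
\ref{thm:var} is optimal, with $a=1$ itself undecided, but Theorem
\ref{thm:qp} may well hold for lighter tails. In particular, the
existence of a jump for power law kernels, and for finite range kernels
in three dimensions, is not settled here. By Theorem \ref{thm:sharp}, a
proof of self--averaging in those cases must use the dimension or the
short range structure of the network, and cannot rest on the tail alone.

\end{document}
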